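# A Short Proof of the Interpolation Effect of Score Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

For equally spaced training points on a line, a locally averaged approximation of the empirical score is known to make a diffusion model fill the gaps between the points. We give a short, self-contained proof of this result, including its approximation, loss and Kullback–Leibler estimates, for any number of points and any ambient dimension. Three identities replace the region-by-region calculations of the original proof. An averaged score is a finite difference of a log-density. The score matching loss is a difference of two denoising errors. The smoothed denoiser is constant along its own flow. The proof also sharpens all three estimates.

## 1 Introduction

A diffusion model driven by the exact empirical score function (ESF) can only return its training data. The paper *On the Interpolation Effect of Score Smoothing* (Anonymous, n.d.), which we call *the source*, gives a solvable model in which smoothing prevents this. An expanded version appeared as Chen (2026).

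The main result of the source is a chain of six statements about equally spaced points on a line:

- The smoothed ESF is exponentially close to a piece-wise linear proxy (Lemma 1).
- Under a suitable smoothing schedule, the loss of the proxy tends to a constant that can be made arbitrarily small (Proposition 2).
- The denoising flow of the proxy is explicit. It lands on the segment spanned by the data and puts positive density between the training points, with a Kullback–Leibler (KL) bound (Proposition 3, Lemma 4, Corollary 5 and Proposition 6).

We prove the whole chain, with the same numbering and without using any result of the source. We treat $n$ points from the outset, which also covers its Lemma 7, its Proposition 8 and its $n$-point flow formula.

The argument is organized around one map: round to the nearest training point, then average over a window. The loss is, up to a negligible term, the denoising error of this map, and the entire denoising process amounts to applying the map once.

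### 1.1 Notations

We write $v_+=\max(v,0)$, $\mathrm{id}$ for the identity map, and $u_A$ for the uniform distribution on $A$. Throughout, $Z$ is a standard Gaussian variable. We use the standard facts

$$\mathbb E Z^4=3,\qquad \mathbb E e^{w|Z|}\le 2e^{w^2/2},\qquad \mathbb P(|Z|\ge w)\le 2e^{-w^2/2}\qquad(w\ge0).$$

The notation $O(\cdot)$ refers to $t\to0$ with the training set and the schedule parameter $\kappa$ fixed.

## 2 Background

Let $n\ge2$, and let $S=\{y_1<\dots<y_n\}$ be equally spaced, with $y_1=-D$, $y_n=D$ and spacing $2\Delta$. Its *midpoints* are $a_k=y_k+\Delta$ for $1\le k<n$. We work on $\mathbb R$ until Section 3.3.

Take $Y$ uniform on $S$ and independent of $Z$. The noised sample $X=Y+\sqrt t\,Z$ has density

$$p_t(x)=\frac1{n\sqrt{2\pi t}}\sum_{y\in S}g_y(x),\qquad g_y(x)=e^{-(x-y)^2/(2t)}. \tag{1}$$

Differentiating shows that the ESF is

$$s_t=(\log p_t)'=\frac{m_t-\mathrm{id}}t,\qquad m_t(x)=\mathbb E[Y\mid X=x]. \tag{2}$$

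This is Tweedie's formula (Efron, 2011). The loss of a score estimator $f$ at time $t$ is

$$L_t[f]=t\,\mathbb E|f(X)-s_t(X)|^2.$$

Smoothing at scale $\tau>0$ means

$$(\tau*f)(x)=\frac1{2\tau}\int_{x-\tau}^{x+\tau}f(x')\,dx',$$

and we set $0*f=f$.

## 3 Mathematical Analysis

Let $Q(x)$ be the training point nearest to $x$, with the convention $Q(a_k)=a_k$. For $0\le\tau\le\Delta$, put $Q_\tau=\tau*Q$. Since smoothing fixes linear functions, the source's piece-wise linear score and its smoothed version are

$$\bar s_t=\frac{Q-\mathrm{id}}t,\qquad \hat s_{t,\tau}=\tau*\bar s_t=\frac{Q_\tau-\mathrm{id}}t. \tag{3}$$

Let $a$ be a midpoint nearest to $x$. Every other midpoint is at least $\Delta$ away from $x$, so $Q=a+\Delta\operatorname{sgn}(\cdot-a)$ inside the averaging window. Averaging gives

$$Q_\tau(x)=a+\Delta\,\frac{x-a}{\max(|x-a|,\tau)},\qquad (x,\tau)\ne(a,0). \tag{4}$$

As in the source, we fix $\kappa>0$ and use the schedule

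$$\tau_t=\Delta-\sqrt{\kappa t},\qquad 0\le t\le T:=\Delta^2/\kappa.$$

The source's two-point setting is $n=2$, $D=\Delta=1$.

### 3.1 Piece-wise linear approximation and its loss

We first compare the proxy with the smoothed ESF.

**Lemma 1.** *For all $t>0$ and $0<\tau\le\Delta$,*

$$t\,\mathbb E\big|(\tau*s_t)(X)-\hat s_{t,\tau}(X)\big|^2\le\frac{n^2t}{2\tau^2}\exp\Big(-\frac{(\Delta-\tau)^2}{2t}\Big).$$

*Moreover, $|\tau*s_t-\hat s_{t,\tau}|\le(\log n)/(2\tau)$ everywhere.*

The proof is in Appendix A.1. The source's bound has $16t$ in place of $2t$ in the exponent and is stated for small $t$. The endpoint $\tau=0$ is covered by the first assertion of the next result.

**Proposition 2.** *For all $t>0$, we have $L_t[\bar s_t]\le\varepsilon_t:=8D^2t^{-1}e^{-\Delta^2/(2t)}$. Moreover,*

$$L_t[\hat s_{t,\tau_t}]=\frac{n-1}n\Big(\frac\Delta{\tau_t}\Big)^2F(\kappa)+O\big(e^{-\Delta^2/(4t)}\big)=\frac{n-1}nF(\kappa)+O(\sqrt t), \tag{5}$$

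*where $F(\kappa)=\mathbb E\big[(|Z|-\sqrt\kappa)_+^2\big]$ decreases strictly from $1$ to $0$ as $\kappa$ runs from $0$ to $\infty$.*

The proof is in Appendix A.2 and does not use Lemma 1. The last expression in (5) is the source's estimate.

The uniform bound in Lemma 1 and the triangle inequality for $L_t^{1/2}$ also give $L_t[\tau_t*s_t]=\frac{n-1}nF(\kappa)+O(\sqrt t)$. Thus the same estimate holds for the smoothed ESF itself.

### 3.2 A conservation law for the denoising dynamics

The denoising dynamics runs backward from time $t$ according to

$$\frac{d}{dr}x_r=-\frac12\hat s_{r,\tau_r}(x_r)=\frac{x_r-Q_{\tau_r}(x_r)}{2r}. \tag{6}$$

A solution is a continuous path on $[0,t]$ that satisfies (6) on $(0,t)$.

**Proposition 3.** *Let $0<t\le T$ and $x\in\mathbb R$, where $x$ is not a midpoint if $t=T$. The unique solution of (6) with $x_t=x$ is*

$$x_r=z+\sqrt{r/t}\,(x-z),\qquad z=Q_{\tau_t}(x). \tag{7}$$

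*Along it, $Q_{\tau_r}(x_r)=z$ for all $r\in[0,t]$. In particular, $x_0=Q_{\tau_t}(x_t)$.*

The proof is in Appendix A.3. Substituting (4) into (7) recovers the flow maps (12) and (17) of the source. If $|x-a|\ge\tau_t$, then $z$ is the nearest training point. Otherwise $x_r=a+(\tau_r/\tau_t)(x-a)$. At the excluded points the source's formula reads $0/0$, and there is no flow map, because $x_r=a+c\tau_r$ is a solution for every $|c|\le1$.

Now fix $0<t<T$ and write $\tau=\tau_t$. Let $x_t$ have any law $\hat p_t$, let $\hat p_0$ be the law of $x_0$, and put

$$G=\bigcup_{k<n}(a_k-\tau,a_k+\tau).$$

**Lemma 4.** *The law $\hat p_0$ is concentrated on $[-D,D]$, and*

$$\mathrm{KL}(u_{[-D,D]}\,\|\,\hat p_0)=\mathrm{KL}(u_G\,\|\,\hat p_t).$$

*Its mass at $y_k$ is $\hat p_t\{x\notin G:Q(x)=y_k\}$. If $\hat p_t$ has a density $q$, then on $(y_k,y_{k+1})$ the law $\hat p_0$ has density*

$$z\mapsto\frac\tau\Delta\,q\Big(a_k+\frac\tau\Delta(z-a_k)\Big).$$

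A positive density on $G$ therefore becomes a positive density in every gap of the training set. This is the interpolation effect. It can be quantified when the dynamics starts from the noised empirical distribution.

**Corollary 5.** *If $0<t<T$ and $x_t\sim p_t$, then*

$$\mathrm{KL}(u_{[-D,D]}\,\|\,\hat p_0)\le\frac{\Delta^3}{6t\tau_t}+\log\frac{\sqrt{2\pi t}}{\tau_t}<\infty.$$

These two statements are proved in Appendices A.4 and A.5. For two points, the source's bound exceeds this one by $1/(6t\tau_t)+\log2$.

### 3.3 Higher dimensions: recovering the line segment

Place the training points at $y_k\boldsymbol e_1\in\mathbb R^d$, use isotropic Gaussian noise, and smooth by averaging over $\boldsymbol x+[-\tau,\tau]^d$. The proxy becomes

$$\hat{\boldsymbol s}_{t,\tau}(\boldsymbol x)=\frac{\boldsymbol Q_\tau(\boldsymbol x)-\boldsymbol x}t,\qquad \boldsymbol Q_\tau(\boldsymbol x)=Q_\tau(x_1)\,\boldsymbol e_1.$$

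**Proposition 6.** *Lemma 1 and Proposition 2 hold unchanged in $\mathbb R^d$. If $t$ and the first coordinate of $\boldsymbol x_t$ satisfy the hypotheses of Proposition 3, the unique backward solution of $\frac d{dr}\boldsymbol x_r=-\frac12\hat{\boldsymbol s}_{r,\tau_r}(\boldsymbol x_r)$ is*

$$\boldsymbol x_r=\boldsymbol z+\sqrt{r/t}\,(\boldsymbol x_t-\boldsymbol z),\qquad \boldsymbol z=\boldsymbol Q_{\tau_t}(\boldsymbol x_t).$$

*Hence $\boldsymbol x_0$ lies on the segment $[-D,D]\boldsymbol e_1$. For $t<T$, Lemma 4 and Corollary 5 apply to the first coordinate.*

The proof is in Appendix A.6. The source prints the normal coordinates as zero at all times, although in general they vanish only at $r=0$. The corrected form above also appears in Chen (2026).

## 4 Discussions and Limitations

The table shows where the proof is simpler.

| Statement | Proof in the source | Proof here |
|---|---|---|
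| Lemma 1 | Jensen's inequality, an exchange of integrals, three regions, weighted Gaussian tail integrals and posterior weight estimates | The window integral is evaluated exactly. One weight bound and one Gaussian moment remain. |
| Proposition 2 | A reduction to the approximation lemma, then integration over several intervals for each mixture component | Orthogonality removes the ESF, which is never estimated pointwise. One Gaussian expectation remains. |
| Proposition 3 | Three ODEs and three invariance checks for $n=2$, with general $n$ stated by analogy | One convexity observation, for every $n$ |

Lemma 4, Corollary 5 and Proposition 6 are routine consequences. For them we follow the source's ideas: a change of variables, retaining one mixture component, and decoupling the coordinates.

**Limitations.** As in the source, the exact flow is that of the piece-wise linear proxy, and the data are equally spaced on a line. Chen (2026) adds a variational result about neural network regularization, which is not in the source and is not treated here. The table compares with the source's full proofs. The main text of Chen (2026) outlines the same concentration argument and the same three regions, but we have not compared against its appendices. We know of no other proof of the result.

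## 5 Related works

**Score smoothing.** The model, the schedule and the results reproved here are due to the source and Chen (2026), where it is also observed that the trajectories are straight in the variable $\sqrt t$. That work builds on the smoothed closed-form models of Scarvelis et al. (2023). Farghly et al. (2025) use the fact that smoothing a score amounts to smoothing a log-density, which they write as a log-sum-exp. Our proof of Lemma 1 combines this viewpoint with the classical comparison between a log-sum-exp and a maximum.

**Denoisers and straight flows.** The orthogonality identity behind Proposition 2 is the denoising score matching identity of Vincent (2011). Karras et al. (2022) note that the probability flow points toward the denoiser's output, and Liu et al. (2023) emphasize that a straight flow is solved by one Euler step. Fukumizu et al. (2026) show that in optimal transport flow matching a proximal denoiser returns the endpoint all along each path. Proposition 3 is a conservation law of the same kind. Zeno et al. (2025) study ramp-shaped denoisers like (4), with plateaus of radius proportional to $\sqrt t$, and analyze their probability flow for orthogonal data after a small-noise approximation. Finally, the identity $Q_\Delta(z)=z$ on $[-D,D]$, used in Appendix A.3, is the classical unbiasedness of a uniformly dithered quantizer (Schuchman, 1964).

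## References

Anonymous. On the interpolation effect of score smoothing. Manuscript under double-blind review, n.d.

Zhengdao Chen. On the interpolation effect of score smoothing in diffusion models. In *International Conference on Learning Representations*, 2026. arXiv:2502.19499.

Bradley Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.

Tyler Farghly, Peter Potaptchik, Samuel Howard, George Deligiannidis, and Jakiw Pidstrigach. Diffusion models and the manifold hypothesis: Log-domain smoothing is geometry adaptive. arXiv:2510.02305, 2025.

Kenji Fukumizu, Wei Huang, Han Bao, Shuntuo Xu, and Nisha Chandramoorthy. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.

Tero Karras, Miika Aittala, Timo Aila, and Samuli Laine. Elucidating the design space of diffusion-based generative models. In *Advances in Neural Information Processing Systems*, 2022.

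Xingchao Liu, Chengyue Gong, and Qiang Liu. Flow straight and fast: Learning to generate and transfer data with rectified flow. In *International Conference on Learning Representations*, 2023.

Christopher Scarvelis, Haitz Sáez de Ocáriz Borde, and Justin Solomon. Closed-form diffusion models. arXiv:2310.12395, 2023.

Leonard Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology*, 12(4):162–165, 1964.

Pascal Vincent. A connection between score matching and denoising autoencoders. *Neural Computation*, 23(7):1661–1674, 2011.

Chen Zeno, Hila Manor, Greg Ongie, Nir Weinberger, Tomer Michaeli, and Daniel Soudry. When diffusion models memorize: Inductive biases in probability flow of minimum-norm shallow neural nets. In *International Conference on Machine Learning*, 2025. arXiv:2506.19031.

## A Appendix

### A.1 Proof of Lemma 1

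Put

$$R=\log\frac{\sum_{y\in S}g_y}{\max_{y\in S}g_y}\in[0,\log n].$$

This function is continuous and piece-wise smooth, and $R'=s_t-\bar s_t$ away from the midpoints. Hence

$$(\tau*s_t)(x)-\hat s_{t,\tau}(x)=\frac{R(x+\tau)-R(x-\tau)}{2\tau}, \tag{8}$$

which gives the uniform bound.

Let $y\in S$ and $\rho=|x-y|$. Every other training point $y'$ is at least $2\Delta-\rho$ away from $x$, and $(2\Delta-\rho)^2-\rho^2=4\Delta(\Delta-\rho)$. Using $\log(1+v)\le v$, we get

$$R(x)\le\sum_{y'\ne y}\min\Big(1,\frac{g_{y'}(x)}{g_y(x)}\Big)\le n\,e^{-2\Delta(\Delta-\rho)_+/t}.$$

Apply this with $y=Y$ and $x=X\pm\tau$, and set $w=(\Delta-\tau)/\sqrt t$. Since $\Delta-\rho\ge\sqrt t\,(w-|Z|)$ and $2\Delta/\sqrt t\ge w/2\ge0$, both values $R(X\pm\tau)$ lie in $[0,\,ne^{w(|Z|-w)/2}]$. Therefore

$$\mathbb E|R(X+\tau)-R(X-\tau)|^2\le n^2e^{-w^2}\,\mathbb Ee^{w|Z|}\le2n^2e^{-w^2/2}.$$

Multiplying by $t/(4\tau^2)$ and using (8) finishes the proof. $\square$

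### A.2 Proof of Proposition 2

For a bounded function $f$, let $M[f]=t^{-1}\mathbb E|f(X)-Y|^2$. The residual $Y-m_t(X)$ is orthogonal to every bounded function of $X$, so (2) gives

$$L_t\big[(f-\mathrm{id})/t\big]=M[f]-M[m_t]. \tag{9}$$

Let $B=\{\sqrt t\,|Z|\ge\Delta\}$. If $f$ takes values in $[-D,D]$, this event contributes at most $4D^2\,\mathbb P(B)/t\le\varepsilon_t$ to $M[f]$. Outside $B$ we have $Q(X)=Y$, so $M[Q]\le\varepsilon_t$. Taking $f=Q$ in (9) now gives both

$$L_t[\bar s_t]\le\varepsilon_t\qquad\text{and}\qquad M[m_t]\le\varepsilon_t.$$

Next take $f=Q_\tau$ with $\tau=\tau_t>0$. Let $I$ be the indicator that the noise points toward another training point, that is, $Y+2\Delta\operatorname{sgn}Z\in S$. It is independent of $|Z|$ and has mean $(n-1)/n$. Outside $B$,

$$\frac{|Q_\tau(X)-Y|}{\sqrt t}=W,\qquad\text{where }W:=\frac\Delta\tau\,I\,(|Z|-\sqrt\kappa)_+.$$

Indeed, if $I=0$, then $X$ lies beyond an end point $Y$, and $Q_\tau(X)=Y$. If $I=1$, the nearest midpoint $a$ satisfies $|X-a|=\Delta-\sqrt t\,|Z|$, and (4) gives $|Q_\tau(X)-Y|=\Delta(1-|X-a|/\tau)_+=\sqrt t\,W$.

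By (9) and the Cauchy–Schwarz inequality,

$$\big|L_t[\hat s_{t,\tau}]-\mathbb EW^2\big|\le2\varepsilon_t+\mathbb E[W^2\mathbf 1_B]\le2\varepsilon_t+(\Delta/\tau)^2\sqrt{3\,\mathbb P(B)}=O\big(e^{-\Delta^2/(4t)}\big).$$

Since $\mathbb EW^2=\frac{n-1}n(\Delta/\tau)^2F(\kappa)$ and $\Delta/\tau=1+O(\sqrt t)$, this proves (5).

Finally, $F(0)=1$, and $F(\kappa)\to0$ by dominated convergence. The decrease is strict because the integrand is non-increasing in $\kappa$ and decreases strictly on the event $|Z|>\sqrt\kappa$, which has positive probability. $\square$

### A.3 Proof of Proposition 3

Translate so that $a=0$ is a midpoint nearest to $x$. Since $|z|\le\Delta$, it is also a nearest midpoint for every point between $x$ and $z$. For such points $v$, formula (4) reads

$$Q_\tau(v)=\Delta\,h(v,\tau),\qquad h(v,\tau)=\frac v{\max(|v|,\tau)}.$$

On the half-plane $\tau\ge0$ without the origin, the level sets of $h$ are convex: they are the rays $v=c\tau$ with $|c|<1$ and the two wedges $\pm v\ge\tau$. Now $h(x,\tau_t)=z/\Delta=h(z,\Delta)$, and the path (7) satisfies

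$$(x_r,\tau_r)=\sqrt{r/t}\,(x,\tau_t)+\big(1-\sqrt{r/t}\big)(z,\Delta).$$

By convexity, $Q_{\tau_r}(x_r)=z$ throughout. Differentiating (7) gives $\frac d{dr}x_r=(x_r-z)/(2r)$, which is therefore (6).

The solution is unique because the right side of (6) is locally Lipschitz in space, locally uniformly in $r$. Indeed, $Q_{\tau_r}$ is $(\Delta/\tau_r)$-Lipschitz for $r<T$, and $Q_{\tau_r}(v)$ is constant for $(r,v)$ near $(T,x)$ when $x$ is not a midpoint. $\square$

### A.4 Proof of Lemma 4

By Proposition 3, $\hat p_0$ is the image of $\hat p_t$ under $Q_\tau$. By (4), this map agrees with $Q$ outside $G$, where it takes values in $S$. It maps each $(a_k-\tau,a_k+\tau)$ affinely onto $(y_k,y_{k+1})$ with slope $\Delta/\tau$. This gives the support, the masses and the density.

In particular, $Q_\tau$ is a bijection from $G$ onto $[-D,D]\setminus S$ with measurable inverse. It carries $u_G$ to $u_{[-D,D]}$, and $\hat p_t|_G$ to $\hat p_0|_{[-D,D]\setminus S}$. Such a bijection preserves absolute continuity and Radon–Nikodym derivatives, so the two divergences agree, whether finite or infinite. $\square$

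### A.5 Proof of Corollary 5

Write $\tau=\tau_t$. The density of $u_G$ is $1/(2(n-1)\tau)\le1/(n\tau)$. Keeping only the largest term in (1), we have on $G$

$$\log\frac{u_G(x)}{p_t(x)}\le\log\frac{\sqrt{2\pi t}}\tau+\frac{\operatorname{dist}(x,S)^2}{2t}.$$

Under $u_G$, the distance to $S$ is uniform on $[\Delta-\tau,\Delta]$, so its mean square is at most $\Delta^3/(3\tau)$. Integrate against $u_G$ and apply Lemma 4. $\square$

### A.6 Proof of Proposition 6

The noised density is the product of $p_t(x_1)$ and centered Gaussians in the other coordinates. Hence the ESF is $(s_t(x_1),-x_2/t,\dots,-x_d/t)$. Averaging over a cube smooths the first component and fixes the others. The last $d-1$ components therefore cancel in every difference of scores in Lemma 1 and Proposition 2.

In the dynamics, the first coordinate obeys (6). Each other coordinate obeys $\frac d{dr}v_r=v_r/(2r)$, whose unique solution is $v_r=\sqrt{r/t}\,v_t$. Together with Proposition 3, this gives the stated flow and the remaining claims. $\square$
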